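# Learning from What's Wrong when the Evidence is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs proved that Jeffrey's update rule does not increase the Kullback-Leibler divergence between evidence and prediction. We determine how much of this guarantee survives when the rule is repeated along a fixed channel between finite sets, and the evidence deviates from the truth. In the worst case over channels and priors, the error in the $r$-th most recent piece of evidence enters the prediction error with weight exactly $1/r$. For $k$ updates with the same evidence the optimal constant is therefore the harmonic number $H_k$. In that setting we also obtain the exact pairs of Rényi orders for which Jacobs' theorem persists, and the optimal exponent for the loss of validity. Finally, an outlier of weight $\varepsilon$ can move an almost correct prediction by a constant amount in total variation, and the least number of updates in which it can do so is $\exp(\Theta(1/\varepsilon))$. The extremal examples have about as many hidden states as there are updates, and very uneven priors.

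## 1 Introduction

A learner who corrects its mistakes depends on whoever points them out. If the feedback is slightly off, each correction may do a little harm. Such harm could add up, stay bounded, or fade with time. This paper finds out what happens, in the worst case, for one basic rule of probabilistic learning.

The rule is Jeffrey's. A learner holds a distribution $\sigma$ on a set $X$ of hidden states. A channel from $X$ to $Y$ turns $\sigma$ into a prediction $\pi_0$ on a set $Y$ of outcomes. Evidence arrives as a distribution $\tau$ on $Y$, and the rule revises $\sigma$, giving a new prediction $\pi_1$. Jacobs [10] calls this learning from what's wrong, because the Kullback-Leibler divergence $D$ satisfies $D(\tau,\pi_1)\le D(\tau,\pi_0)$. His proof uses spectral estimates of Friedland and Karlin [6], and passes through a stronger inequality:

$$\sum_y \tau(y)\cdot\frac{\pi_0(y)}{\pi_1(y)}\;\le\;1. \tag{1}$$

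He shows by example that an update can lower the validity of the evidence and can raise the total variation distance. He asks what happens for other divergences, and he leaves iteration aside.

Our starting point is that (1) is a robustness statement. By Jensen's inequality it gives, for every distribution $\mu$ on $Y$,

$$D(\mu,\pi_1)\;\le\;D(\mu,\pi_0)+D(\mu,\tau).$$

Read $\mu$ as the truth. Then one update adds at most the error of the evidence to the error of the prediction. Applying this to successive pieces of evidence $\tau_1,\dots,\tau_k$ bounds the damage by the sum of their errors. We show that much more is true:

$$D(\mu,\pi_k)\;\le\;D(\mu,\pi_0)+D(\mu,\tau_k)+\frac{D(\mu,\tau_{k-1})}{2}+\cdots+\frac{D(\mu,\tau_1)}{k}. \tag{2}$$

The main contribution is a construction showing that (2) cannot be improved, for any $k$ and any positive values of the $k$ errors. This holds even when all the $\tau_j$ are equal. In that case the learner descends monotonically on one fixed convex objective, and yet the error in the evidence can be amplified by a factor approaching $H_k=1+\frac12+\dots+\frac1k$. The construction uses a single surprising outcome as a clock, which activates a new hidden state at every step. The same device yields optimal bounds for Rényi divergences and for validity, and an asymptotically optimal bound for total variation.

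Repeated Jeffrey updating with constant evidence is the Expectation Maximisation (EM) algorithm [3] for mixture weights, also known as Richardson-Lucy iteration. Its convergence was established by Csiszár and Tusnády [2]. Pinzón and Palamidessi [15] use this connection to shorten the proof of Jacobs' theorem. The theorem has also been extended to multiple pieces of evidence [11] and to quantum measurements [14]. These results compare the prediction with the evidence itself. Perturbed forms of EM have been analysed under boundedness assumptions on kernel and data [16], under a contraction assumption [13], and with inexact update steps [8]. To our knowledge, neither the bound (2) nor a matching example has appeared before.

Several ingredients are borrowed. The first step in the proof of (2) is a telescoping argument in the style of [2]. The second step is the suffix averaging that Shamir and Zhang [17] use for the last iterate of stochastic gradient descent. For subgradient methods on non-smooth functions, the resulting logarithm is known to be necessary [7, 19]. Those lower bounds use specially designed piecewise linear objectives, so a different mechanism is needed here.

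Section 2 fixes notation. Sections 3 and 4 prove (2) and its optimality. Section 5 treats Rényi divergences and validity. Section 6 describes what a small outlier can do; the longest proof belongs to that section and is given in the appendix.

## 2 Preliminaries on states, channels and runs

We use the language of [9, 10]. All sets are finite. A *state* on $X$ is a probability distribution, written as a function or as a formal sum such as $\frac14|0\rangle+\frac34|1\rangle$. The set of states is $\mathcal D(X)$. A *channel* from $X$ to $Y$ is a function $c\colon X\to\mathcal D(Y)$. We call it *positive* if all numbers $c(x)(y)$ are positive. For $\sigma\in\mathcal D(X)$, the *prediction* and the *inverted channel* are

$$(c\gg\sigma)(y)=\sum_x\sigma(x)\,c(x)(y),\qquad c^\dagger_\sigma(y)(x)=\frac{\sigma(x)\,c(x)(y)}{(c\gg\sigma)(y)}.$$

Jeffrey's rule, with evidence $\tau\in\mathcal D(Y)$, replaces $\sigma$ by $c^\dagger_\sigma\gg\tau$.

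A *run* of length $k\ge1$ consists of a channel $c$, a prior $\sigma_0$, and evidence $\tau_1,\dots,\tau_k$. It determines

$$\sigma_j=c^\dagger_{\sigma_{j-1}}\gg\tau_j\qquad\text{and}\qquad\pi_j=c\gg\sigma_j .$$

In line with [10], we require that the predictions $\pi_0,\dots,\pi_k$ have full support. This is automatic for a positive channel. The run has *constant evidence* $\tau$ if all $\tau_j$ equal $\tau$.

The Kullback-Leibler divergence and the total variation distance are

$$D(\mu,\rho)=\sum_y\mu(y)\ln\frac{\mu(y)}{\rho(y)},\qquad \mathrm{TV}(\mu,\rho)=1-\sum_y\min\{\mu(y),\rho(y)\}.$$

Terms with $\mu(y)=0$ are omitted from the first sum, which may be infinite. We put $H_0=0$.

**Example 1.** A birdwatcher is unsure whether migration is at its winter stage ($0$), its spring stage ($1$) or its summer stage ($2$). A passing bird is a goose ($G$), a swallow ($S$) or neither ($N$). Her prior and channel are as follows, with the remaining probability in each row going to $N$.

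| $x$ | $\sigma_0(x)$ | $c(x)(G)$ | $c(x)(S)$ |
|---|---|---|---|
| 0 | 0.9 | 1/2 | 0 |
| 1 | 0.09999 | 1/20 | 1/2000 |
| 2 | 0.00001 | 1/2000 | 1/2 |

She updates twice with the report $\tau=\frac1{100}|G\rangle+\frac{99}{100}|S\rangle$. In rounded numbers:

| $j$ | most likely stage | $\pi_j(G)$ | $\pi_j(S)$ | $D(\tau,\pi_j)$ |
|---|---|---|---|---|
| 0 | 0 | 0.4550 | 0.000055 | 9.66 |
| 1 | 1 | 0.0500 | 0.045 | 3.03 |
| 2 | 2 | 0.0019 | 0.490 | 0.71 |

The divergence falls, as it must. But $\tau(G)\,\pi_0(G)/\pi_2(G)>2$, so inequality (1) does not extend to two steps. Notice also that the same report moves her on by one stage at each update. Section 4 builds on this behaviour.

## 3 Repeated updating, bounding the damage

We first bound the errors of the predictions on average.

**Lemma 1.** *Consider a run of length $k$ and a state $\mu\in\mathcal D(Y)$. Write $e_j=D(\mu,\pi_j)$ and $d_j=D(\mu,\tau_j)$. For $0\le i<k$,*

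$$\sum_{j=i+1}^k(e_j-e_i)\;\le\;\sum_{j=i+1}^k d_j. \tag{3}$$

**Proof.** We may assume that the $d_j$ involved are finite. Since the tail of a run is a run, we may also assume $i=0$. Jeffrey's rule reads

$$\sigma_j(x)=\sigma_{j-1}(x)\,g_j(x)\qquad\text{where}\qquad g_j(x)=\sum_y c(x)(y)\,\frac{\tau_j(y)}{\pi_{j-1}(y)}.$$

Let $\mathbb E$ denote expectation in the joint state

$$\gamma(x,y)=\mu(y)\,\frac{\sigma_0(x)\,c(x)(y)}{\pi_0(y)}.$$

Its second marginal is $\mu$. On its support, $\tau_j(y)$ and hence $g_j(x)$ are positive. For $1\le j\le k$,

$$\mathbb E\left[\frac{\tau_j(y)}{\mu(y)}\cdot\frac{\pi_0(y)}{\pi_{j-1}(y)}\cdot\frac1{g_j(x)}\right]=\sum_{\gamma(x,y)>0}\frac{\sigma_0(x)}{g_j(x)}\cdot\frac{c(x)(y)\,\tau_j(y)}{\pi_{j-1}(y)}\;\le\;1.$$

By Jensen's inequality the expected logarithm is at most zero, that is,

$$e_{j-1}-e_0\;\le\;d_j+\mathbb E[\ln g_j]. \tag{4}$$

Next,

$$\mathbb E\left[\frac{\pi_0(y)}{\pi_k(y)}\prod_{j=1}^k g_j(x)\right]=\sum_{x,y}\mu(y)\,\frac{\sigma_k(x)\,c(x)(y)}{\pi_k(y)}=1.$$

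Here Jensen's inequality gives $e_k-e_0\le-\sum_j\mathbb E[\ln g_j]$. Adding this to the $k$ inequalities (4) proves the claim. ∎

A weighted sum of the inequalities (3) isolates the last prediction. This is the argument of [17].

**Theorem 1 (Harmonic bound).** *For every run of length $k$ and every $\mu\in\mathcal D(Y)$,*

$$D(\mu,\pi_k)\;\le\;D(\mu,\pi_0)+\sum_{j=1}^k\frac{D(\mu,\tau_j)}{k-j+1}.$$

*If the run has constant evidence $\tau$, then*

$$D(\mu,\pi_k)\le D(\mu,\pi_0)+H_k\,D(\mu,\tau)\qquad\text{and}\qquad\sum_y\tau(y)\left(\frac{\pi_0(y)}{\pi_k(y)}\right)^{1/H_k}\le1. \tag{5}$$

**Proof.** Multiply (3) by $w_i$ and sum over $i$, where

$$w_0=\frac1k,\qquad w_i=\frac1{k-i}-\frac1{k-i+1}\quad(0<i<k).$$

On the right, $d_j$ gets coefficient $\sum_{i<j}w_i=\frac1{k-j+1}$. On the left, $e_k$ gets coefficient $1$ and $e_0$ gets $-kw_0=-1$. For $0<j<k$, the coefficient of $e_j$ is $\frac1{k-j+1}-(k-j)w_j=0$. This proves the general bound and the first half of (5).

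Let $Z$ be the sum in the second half of (5), and take $\mu=\tau\cdot(\pi_0/\pi_k)^{1/H_k}/Z$. Then

$$H_k\,D(\mu,\tau)=D(\mu,\pi_k)-D(\mu,\pi_0)-H_k\ln Z.$$

The first half of (5) now gives $Z\le1$. ∎

For $k=1$ we recover (1). Taking $\mu=1|y\rangle$ in (5) shows that, with constant evidence,

$$\pi_k(y)\;\ge\;\tau(y)^{H_k}\,\pi_0(y). \tag{6}$$

## 4 Repeated updating, matching the bound

### 4.1 A surprise that works as a clock

Suppose that the evidence is a mixture of $\mu$ and one extra outcome $S$. We show that the prior and the channel can be arranged so that, at step $j$, almost all the weight of $S$ goes to hidden state $j$. Up to a vanishing error, the predictions of these states on the other outcomes can be chosen freely.

Let $X=\{0,\dots,k\}$ and let $q$ be a positive channel from $X$ to $Y$. Fix $\mu\in\mathcal D(Y)$ and $t_1,\dots,t_k\in(0,1)$. The behaviour that we aim for is

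$$\omega_0=1|0\rangle,\qquad\omega_j=t_j\cdot\big(q^\dagger_{\omega_{j-1}}\gg\mu\big)+(1-t_j)|j\rangle. \tag{7}$$

This recursion resembles Kingman's model of selection and mutation [12], with a different mutant in each generation. The state $\omega_j$ is supported on $\{0,\dots,j\}$, and for $x\le j<k$,

$$\omega_{j+1}(x)=\omega_j(x)\cdot t_{j+1}\sum_y\mu(y)\,\frac{q(x)(y)}{(q\gg\omega_j)(y)}. \tag{8}$$

**Lemma 2 (Clock).** *Let $S\notin Y$ and $0<\eta<1$, and put $b_x=\eta^{2(k+1-x)}$. Consider the run with outcomes $Y\cup\{S\}$ given by*

$$c(x)=(1-b_x)\,q(x)+b_x|S\rangle,\qquad\sigma_0(x)\propto\eta^{x^2},\qquad\tau_j=t_j\,\mu+(1-t_j)|S\rangle.$$

*As $\eta\to0$, with everything else fixed, $\sigma_j\to\omega_j$ and $\pi_j\to q\gg\omega_j$ for all $0\le j\le k$.*

**Proof.** Write $A\asymp B$ if $A/B$ stays between two positive constants as $\eta\to0$. We prove by induction on $j$ that

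$$\sigma_j\to\omega_j\qquad\text{and}\qquad\sigma_j(x)\asymp\eta^{(x-j)^2}\ \text{ for all }x\ge j.$$

Both claims hold for $j=0$. Assume them for some $j<k$.

First consider the outcome $S$. As a function of $x$, the state $c^\dagger_{\sigma_j}(S)$ is proportional to $\sigma_j(x)\,\eta^{1-2(x-j)}$. This quantity is at most $\eta$ for $x\le j$, and it is $\asymp\eta^{(x-j-1)^2}$ for $x\ge j+1$. So the term for $x=j+1$ is $\asymp1$ and all others tend to zero. Hence

$$c^\dagger_{\sigma_j}(S)\to1|j+1\rangle,\qquad c^\dagger_{\sigma_j}(S)(x)\asymp\eta^{(x-j-1)^2}\quad(x\ge j+1).$$

Next consider $y\in Y$. Since $q$ is positive and $c\to q$, the number $\pi_j(y)$ stays bounded away from zero. Hence

$$c^\dagger_{\sigma_j}(y)\to q^\dagger_{\omega_j}(y),\qquad c^\dagger_{\sigma_j}(y)(x)=O\big(\eta^{(x-j)^2}\big)\quad(x\ge j+1).$$

The state $\sigma_{j+1}$ is the mixture of these states with the fixed weights $\tau_{j+1}$, and $S$ has positive weight. Both claims follow for $j+1$. The predictions converge because $c\to q$. ∎

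### 4.2 The weights are optimal

We now let the clock walk through states that give less and less probability to one outcome. The pace is slow enough that no earlier state can take over again before step $k$.

**Proposition 3.** *Let $t_1,\dots,t_k\in(0,1)$ and $P=\prod_j t_j^{1/(k-j+1)}$. There is a family of runs, indexed by $\eta$, with $k+1$ hidden states, outcomes $\{G,S,N\}$, a positive channel, and evidence $\tau_j=t_j|G\rangle+(1-t_j)|S\rangle$, such that as $\eta\to0$,*

$$\pi_j(S)\to0\ \text{ for all }j,\qquad\pi_0(G)\to\tfrac12,\qquad 0<\lim\pi_k(G)\le\tfrac12(k+1)P.$$

*In particular, $\pi_k(G)\le(k+2)\,P\,\pi_0(G)$ for small $\eta$.*

**Proof.** Apply Lemma 2 with $\mu=1|G\rangle$ and $q(x)=a_x|G\rangle+(1-a_x)|N\rangle$, where

$$a_0=\tfrac12,\qquad a_j=a_{j-1}\cdot t_j^{1/(k-j+1)}.$$

The limit of $\pi_j(G)$ is $r_j=\sum_{x\le j}\omega_j(x)\,a_x$. The $a_x$ decrease, so $r_j\ge a_j>0$. By (8), for $x\le j<k$,

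$$\omega_{j+1}(x)\le\omega_j(x)\,t_{j+1}\,\frac{a_x}{a_j}.$$

Iterate this from $\omega_x(x)\le1$ and multiply by $a_x/a_k$. The result is

$$\omega_k(x)\,\frac{a_x}{a_k}\;\le\;\prod_{j=x+1}^k t_j\cdot\prod_{j=x+1}^k\frac{a_x}{a_j}\;=\;1.$$

The equality holds because, for each $i>x$, the factor $t_i^{1/(k-i+1)}$ occurs in $a_j/a_x$ for exactly $k-i+1$ values of $j$. Summing over $x$ gives $r_k\le(k+1)\,a_k=\frac12(k+1)P$. ∎

The factor $k+2$ can be made harmless by *dilution*. Given a run and $w\in(0,1)$, add a fresh element $*$ to both $X$ and $Y$, and put $c(*)=1|*\rangle$. Replace each state $\rho$, on $X$ or on $Y$, by $\hat\rho=w\rho+(1-w)|*\rangle$. The inverted channel is unchanged on the old outcomes and sends $*$ to $1|*\rangle$. So the states $\hat\sigma_j,\hat\tau_j,\hat\pi_j$ again form a run. Moreover, $D(\hat\mu,\hat\rho)=w\,D(\mu,\rho)$.

**Theorem 2 (Exact worst case).** *For all $k\ge1$ and all real $d_1,\dots,d_k>0$,*

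$$\sup\Big(D(\mu,\pi_k)-D(\mu,\pi_0)\Big)\;=\;\sum_{j=1}^k\frac{d_j}{k-j+1},$$

*where the supremum ranges over all runs of length $k$ and all $\mu$ with $D(\mu,\tau_j)=d_j$ for each $j$. Four outcomes and $k+2$ hidden states suffice to approach it. If all $d_j$ equal $d$, the value $H_k\,d$ is approached with constant evidence.*

**Proof.** Theorem 1 gives the upper bound. For the lower bound, fix $w\in(0,1)$ and use Proposition 3 with $t_j=e^{-d_j/w}$ and small $\eta$. For $\mu=1|G\rangle$ we have $D(\mu,\tau_j)=d_j/w$ and

$$D(\mu,\pi_k)-D(\mu,\pi_0)=\ln\frac{\pi_0(G)}{\pi_k(G)}\;\ge\;\frac1w\sum_j\frac{d_j}{k-j+1}-\ln(k+2).$$

Dilution multiplies all these divergences by $w$. The errors of the evidence become $d_j$, and the increase is within $w\ln(k+2)$ of the claimed value. Let $w\to0$. Equal $d_j$ give equal $t_j$, and thus constant evidence. ∎

## 5 Other measures of wrongness and rightness

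In this section all runs have constant evidence $\tau$, and predictions are compared with $\tau$ itself, as in [10, Remark 1].

### 5.1 Rényi divergences

For an order $\alpha\in(0,\infty)$ with $\alpha\ne1$, put

$$D_\alpha(\tau,\pi)=\frac1{\alpha-1}\ln\sum_y\tau(y)^\alpha\,\pi(y)^{1-\alpha},\qquad\alpha'=\frac{\alpha}{\alpha-1},$$

and let $D_1=D$. We need two standard facts, for $\pi$ with full support; see [4].

First, $D_\alpha(\tau,\pi)$ is the logarithm of the power mean of order $\alpha-1$ of $\tau/\pi$, weighted by $\tau$. So it increases with $\alpha$, and strictly so unless $\tau/\pi$ is constant on the support of $\tau$.

Second, let $\nu$ be the normalisation of $\tau^\alpha\pi^{1-\alpha}$. For every $\mu$ whose support lies in that of $\tau$, expanding the logarithms gives

$$D(\mu,\pi)-\alpha' D(\mu,\tau)\;=\;D_\alpha(\tau,\pi)-\frac{D(\mu,\nu)}{\alpha-1}. \tag{9}$$

Thus $D_\alpha(\tau,\pi)$ is the maximum of the left-hand side over such $\mu$ if $\alpha>1$, and the minimum if $\alpha<1$.

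**Theorem 3 (Admissible orders).** *Let $k\ge1$ and $\alpha,\beta\in(0,\infty)$. The inequality*

$$D_\alpha(\tau,\pi_k)\le D_\beta(\tau,\pi_0)$$

*holds for all runs of length $k$ with constant evidence if and only if*

$$\alpha\le\beta\qquad\text{and}\qquad H_k\,(\alpha-1)(\beta-1)\le\beta-\alpha.$$

**Proof.** If $\alpha>\beta$, take a single hidden state, so that $\pi_k=\pi_0$, and take $\tau\ne\pi_0$ with full support. The inequality fails by strict monotonicity in the order.

If $\alpha\le1\le\beta$, both conditions hold, and Theorem 1 with $\mu=\tau$ gives

$$D_\alpha(\tau,\pi_k)\le D(\tau,\pi_k)\le D(\tau,\pi_0)\le D_\beta(\tau,\pi_0).$$

In the remaining case $\alpha\le\beta$, and both lie strictly on the same side of $1$. The second condition then says $\alpha'-\beta'\ge H_k$. If it holds, (5) gives

$$D(\mu,\pi_k)-\alpha'D(\mu,\tau)\;\le\;D(\mu,\pi_0)-\beta'D(\mu,\tau).$$

Taking maxima on both sides, or minima on both sides, yields the inequality by (9).

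Suppose instead that $\alpha'-\beta'<H_k$. Choose $t\in(0,1)$ with $(k+2)\,t^{H_k}<t^{\alpha'-\beta'}$. Proposition 3 gives a run with $\tau=t|G\rangle+(1-t)|S\rangle$ and

$$\pi_k(G)<t^{\alpha'-\beta'}\,\pi_0(G). \tag{10}$$

We modify its channel using a small factor $s>0$. If the orders exceed $1$, multiply all $c(x)(G)$ by $s$. Otherwise multiply all $c(x)(S)$ by $s$. In both cases give the freed probability to $N$. The inverted channel is unchanged at $G$ and $S$, and $\tau(N)=0$. So the states $\sigma_j$ and the ratio $\pi_k(G)/\pi_0(G)$ are unchanged.

As $s\to0$, the term for $G$ dominates the sums that define both Rényi divergences. For $\theta\in\{\alpha,\beta\}$ this means

$$D_\theta(\tau,\pi_j)=\theta'\ln t-\ln\pi_j(G)+o(1).$$

Therefore

$$D_\alpha(\tau,\pi_k)-D_\beta(\tau,\pi_0)\;\longrightarrow\;(\alpha'-\beta')\ln t+\ln\frac{\pi_0(G)}{\pi_k(G)}, \tag{11}$$

which is positive by (10). ∎

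With $\alpha=\beta$ the conditions force $\alpha=1$, so Kullback-Leibler divergence is the only one of these divergences that never increases. For a single update the conditions reduce to $\alpha\le2-1/\beta$. This strengthens Jacobs' theorem to a one-parameter family of inequalities. (The same relation between orders occurs for conditional Rényi entropies [18].) As $k$ grows, the region shrinks at a logarithmic rate to $\alpha\le1\le\beta$.

### 5.2 How much can be lost

We can also say by how much a fixed Rényi divergence may grow, and by how much validity may drop. For the latter we read $\tau$ as a predicate, as in [10, Remark 1]. Its validity in $\pi$ is $\pi\models\tau=\sum_y\pi(y)\,\tau(y)$.

**Theorem 4.** *Fix $k\ge1$ and consider all runs of length $k$ with constant evidence $\tau$.*

1. *For $0<\alpha<1$, the least $\kappa$ such that $D_\alpha(\tau,\pi_k)\le\kappa\,D_\alpha(\tau,\pi_0)$ always holds is $\kappa=1+\frac{1-\alpha}{\alpha}H_k$.*
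2. *For $\alpha>1$ there is no finite such $\kappa$.*
3. *The least $\kappa$ such that $(\pi_k\models\tau)\ge(\pi_0\models\tau)^\kappa$ always holds is $\kappa=1+H_k$.*

**Proof.** The examples all come from Proposition 3 with $t_j=t$, so that $P=t^{H_k}$.

1. Put $u=-\alpha'=\frac{\alpha}{1-\alpha}$. By (5),

   $$D(\mu,\pi_k)+u\,D(\mu,\tau)\;\le\;\Big(1+\frac{H_k}{u}\Big)\Big(D(\mu,\pi_0)+u\,D(\mu,\tau)\Big).$$

   Minimising over $\mu$ gives the bound, by (9). In the example, as $\eta\to0$,

   $$D_\alpha(\tau,\pi_0)\to u\ln\tfrac1t+\ln2,\qquad\lim D_\alpha(\tau,\pi_k)\ge(u+H_k)\ln\tfrac1t-\ln(k+1).$$

   Letting $t\to0$ shows optimality.

2. Write $Z_j=\sum_y\tau(y)^\alpha\pi_j(y)^{1-\alpha}$. By (11) with $\beta=\alpha$ and small $t$, there are runs with $Z_0>1$ and $Z_k/Z_0$ arbitrarily large. Dilution turns $Z_j$ into $1+w(Z_j-1)$. As $w\to0$, the ratio of the two divergences therefore tends to $(Z_k-1)/(Z_0-1)$, which is at least $Z_k/Z_0$.

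3. By (6) and Jensen's inequality,

   $$\pi_k\models\tau\;\ge\;\sum_y\pi_0(y)\,\tau(y)^{1+H_k}\;\ge\;(\pi_0\models\tau)^{1+H_k}.$$

   In the example, as $\eta\to0$, the initial validity tends to $t/2$ and the final one to at most $(k+1)\,t^{1+H_k}/2$. Letting $t\to0$ rules out every smaller exponent. ∎

## 6 Application to predictive coding

### 6.1 Order and memory

Jacobs [10] offers the sensitivity of Jeffrey's rule to the order of the evidence as an argument for its role in predictive coding. Theorems 1 and 2 quantify one side of this sensitivity. Suppose that one misleading report, with error $d$, is followed by $r-1$ truthful ones. The prediction error then exceeds its original value by at most $d/r$. Letting the other errors tend to zero in Theorem 2 shows that none of the weights $1/r$ in (2) can be lowered, even at the price of raising the others.

A learner who averages its predictions avoids the harmonic factor. With constant evidence, Lemma 1 and convexity give

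$$D\Big(\mu,\ \tfrac1k\textstyle\sum_{j=1}^k\pi_j\Big)\;\le\;D(\mu,\pi_0)+D(\mu,\tau). \tag{12}$$

### 6.2 Dwelling on a small surprise

Now take a learner whose prediction is almost correct, and whose evidence is correct apart from an outlier of weight $\varepsilon$. The learner keeps updating with this evidence. By (12) the average prediction stays close to the truth forever. Individual predictions need not, and the next result says exactly where they can go on an exponential time scale. Its proof is in the appendix.

**Theorem 5 (Reach of an outlier).** *Let $\mu\in\mathcal D(Y)$ have full support, and let $S\notin Y$ and $\lambda>0$. For $0<\varepsilon<1$ put*

$$\tau^\varepsilon=(1-\varepsilon)\mu+\varepsilon|S\rangle,\qquad k(\varepsilon)=\lceil e^{\lambda/\varepsilon}\rceil.$$

*For $\rho\in\mathcal D(Y)$ the following are equivalent.*

1. *$D(\mu,\rho)\le\lambda$.*
2. *For each small $\varepsilon$ one can choose a run of length $k(\varepsilon)$, with outcomes $Y\cup\{S\}$ and constant evidence $\tau^\varepsilon$, such that $\pi_0\to\mu$ and $\pi_{k(\varepsilon)}\to\rho$ as $\varepsilon\to0$.*

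*The runs in point 2 can be chosen with at most $k(\varepsilon)+1$ hidden states and with $\mathrm{TV}(\tau^\varepsilon,\pi_0)\le\varepsilon$.*

This determines how far the increase of total variation observed in [10] can go on that time scale. Let $T(\varepsilon,k)$ be the supremum of $\mathrm{TV}(\tau,\pi_k)$ over all runs of length $k$ with constant evidence $\tau$ and $\mathrm{TV}(\tau,\pi_0)\le\varepsilon$. Let

$$V(\lambda)=\sup\{\mathrm{TV}(\mu,\rho)\mid D(\mu,\rho)\le\lambda\},$$

where the states range over all finite sets. This is the optimal form of Pinsker's inequality, which is computed in [5]. It satisfies $1-e^{-\lambda}\le V(\lambda)\le\sqrt{\lambda/2}$. The lower bound comes from a point state $\mu$, and the upper bound is Pinsker's.

**Corollary 6.** *For all $0<\varepsilon<1$ and $k\ge1$,*

$$T(\varepsilon,k)\;\le\;\varepsilon+V\Big((1+H_k)\ln\tfrac1{1-\varepsilon}\Big).$$

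*For each $\lambda>0$,*

$$\lim_{\varepsilon\to0}T\big(\varepsilon,\lceil e^{\lambda/\varepsilon}\rceil\big)=V(\lambda).$$

*Consequently, for fixed $\theta\in(0,1)$, the least $k$ with $T(\varepsilon,k)>\theta$ is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof.** If $\mathrm{TV}(\tau,\pi_0)\le\varepsilon$, the function $\min\{\tau,\pi_0\}$ has total mass at least $1-\varepsilon$. Its normalisation $\mu$ satisfies $\mathrm{TV}(\tau,\mu)\le\varepsilon$, and both $D(\mu,\tau)$ and $D(\mu,\pi_0)$ are at most $\ln\frac1{1-\varepsilon}$. The first claim follows from (5) and the triangle inequality.

Replacing $\rho$ by $(1-s)\mu+s\rho$ shows that $V(s\lambda)\ge sV(\lambda)$ for $0<s\le1$. As $V$ is monotone, it is therefore continuous on $(0,\infty)$. Since $\varepsilon H_{k(\varepsilon)}\to\lambda$, the upper limit in the second claim is at most $V(\lambda)$.

By Theorem 5, the lower limit is at least $\mathrm{TV}(\mu,\rho)$ whenever $\mu$ has full support and $D(\mu,\rho)\le\lambda$. Such pairs approach $V(\lambda)$, because mixing the same small amount of the uniform state into both $\mu$ and $\rho$ does not increase their divergence.

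The last claim follows from the first two and the bounds on $V$. ∎

**Remark 1.** The effect also occurs in models that can explain the evidence perfectly. Take a run with constant evidence $\tau$ and a positive channel. Add a hidden state $x_*$ with $c(x_*)=\tau$ and a tiny prior probability. By continuity, the first $k$ predictions change as little as we like. If updating continues indefinitely, then

$$\ln\frac{\sigma_{j+1}(x_*)}{\sigma_j(x_*)}=D_2(\tau,\pi_j)\ge D(\tau,\pi_j).$$

Hence $\sum_jD(\tau,\pi_j)\le-\ln\sigma_0(x_*)$, and $\pi_j\to\tau$. So a learner can start arbitrarily close to the evidence in total variation, move to distance almost $1$, and then converge to the evidence. Its Kullback-Leibler divergence never increases along the way.

## 7 Concluding remarks

Inequality (1), an intermediate step in [10], extends to $k$ updates with exponent $1/H_k$. Proposition 3 shows that no larger exponent is possible. The same harmonic number governs the worst case for errors in the evidence, for Rényi divergences and for validity.

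The extremal examples involve an outcome that the learner initially regards as extremely unlikely. For total variation some such feature is unavoidable, since Jacobs' theorem and Pinsker's inequality give $\mathrm{TV}(\tau,\pi_k)\le\sqrt{D(\tau,\pi_0)/2}$. The examples also use a fresh hidden state for each update. We have not determined the worst case when the number of hidden states is fixed and the number of updates grows.

## A Appendix

This appendix proves Theorem 5. We write $k=k(\varepsilon)$ and use that $\varepsilon H_k\to\lambda$ as $\varepsilon\to0$.

**Point 2 implies point 1.** By (5),

$$D(\mu,\pi_k)\le D(\mu,\pi_0)+H_k\ln\tfrac1{1-\varepsilon}.$$

The right-hand side tends to $\lambda$, and $D(\mu,-)$ is lower semicontinuous.

**Point 1 implies point 2.** If $\rho=\mu$, use a single hidden state that predicts $\tau^\varepsilon$. Assume from now on that $\rho\ne\mu$. Since $D(\mu,\rho)$ is finite, $\rho$ has full support. We shall let the clock walk along the line segment from $\mu$ to $\rho$, and show that the prediction keeps up with it.

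*Step 1: the segment.* For $s\in[0,1]$ put $\rho_s=(1-s)\mu+s\rho$ and $\varphi(s)=D(\mu,\rho_s)$. Then

$$\varphi'(s)=-\sum_y\mu(y)\,\frac{\rho(y)-\mu(y)}{\rho_s(y)},\qquad\varphi''(s)=\sum_y\mu(y)\,\frac{(\rho(y)-\mu(y))^2}{\rho_s(y)^2}.$$

So $\varphi(0)=\varphi'(0)=0$ and $0<\varphi''\le L$ on $[0,1]$, for a constant $L$ that depends only on $\mu$ and $\rho$. In particular, $\varphi$ and $\varphi'$ are strictly increasing. Since $\rho_s=\rho_u+(s-u)(\rho-\mu)$, we have for $s,u\in[0,1]$,

$$\sum_y\mu(y)\,\frac{\rho_s(y)}{\rho_u(y)}=1+(u-s)\,\varphi'(u). \tag{13}$$

*Step 2: the schedule.* Put

$$\delta=\varepsilon^{1/4},\qquad\psi(s)=\varphi(s)+\delta s,\qquad h=\min\Big\{(1-\delta)\varepsilon,\ \frac{\psi(1)}{H_k}\Big\}.$$

Define $0=s_0<s_1<\dots<s_k\le1$ by

$$\psi(s_j)=h\,(H_k-H_{k-j}).$$

For $x\le j$, with $\Delta=H_{k-x}-H_{k-j}$, this gives

$$\varphi(s_j)-\varphi(s_x)\le h\Delta\qquad\text{and}\qquad s_j-s_x\le h\Delta/\delta. \tag{14}$$

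As $\varepsilon\to0$,

$$\varphi(s_k)\ge hH_k-\delta\;\longrightarrow\;\min\{\lambda,\varphi(1)\}=\varphi(1),$$

where the equality uses point 1. Hence $s_k\to1$.

Consider the recursion (7) with $q(x)=\rho_{s_x}$ and all $t_j=1-\varepsilon$. Its predictions lie on the segment:

$$q\gg\omega_j=\rho_{u_j}\qquad\text{where}\qquad u_j=\sum_{x\le j}\omega_j(x)\,s_x\le s_j.$$

*Step 3: old states have little weight at the end.* Let $x\le j<k$. Since $\varphi'$ is non-negative and increasing,

$$(u_j-s_x)\,\varphi'(u_j)\le(s_j-s_x)\,\varphi'(s_j).$$

By Taylor's formula and (14),

$$(s_j-s_x)\,\varphi'(s_j)\le\varphi(s_j)-\varphi(s_x)+\frac L2(s_j-s_x)^2\le h\Delta+\frac{Lh^2}{2\delta^2}\Delta^2.$$

Combining this with (8) and (13), and using $1+v\le e^v$, we get

$$\omega_{j+1}(x)\le\omega_j(x)\cdot\exp\Big(-\varepsilon+h\Delta+\frac{Lh^2}{2\delta^2}\Delta^2\Big). \tag{15}$$

Write $x=k-m$ with $m\ge1$. As $j$ runs from $x$ to $k-1$, the number $\Delta$ takes the values $H_m-H_i$ for $i=1,\dots,m$. These satisfy $0\le H_m-H_i\le\ln(m/i)$. Comparison with integrals gives

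$$\sum_{i=1}^m\ln\frac mi\le m\int_0^1\ln\frac1v\,dv=m,\qquad\sum_{i=1}^m\Big(\ln\frac mi\Big)^2\le m\int_0^1\Big(\ln\frac1v\Big)^2dv=2m.$$

Iterating (15) from $\omega_x(x)\le1$ therefore yields

$$\omega_k(k-m)\le\exp\Big(m\big(-\varepsilon+h+Lh^2/\delta^2\big)\Big)\le\exp\Big(m\big(-\varepsilon^{5/4}+L\varepsilon^{3/2}\big)\Big).$$

Once $L\varepsilon^{1/4}\le\frac12$, we conclude that

$$\omega_k(k-m)\le\exp\big(-\tfrac12m\,\varepsilon^{5/4}\big)\qquad(1\le m\le k). \tag{16}$$

*Step 4: the prediction keeps up.* We have

$$0\le s_k-u_k=\sum_{m=0}^k\omega_k(k-m)\,(s_k-s_{k-m}).$$

Split the sum at $R=\lceil\varepsilon^{-2}\rceil$. For $m\le R$, (14) gives $s_k-s_{k-m}\le\varepsilon^{3/4}H_R$. For $m>R$, use (16) and $s_k-s_{k-m}\le1$. Together,

$$s_k-u_k\;\le\;\varepsilon^{3/4}H_R+2\,\varepsilon^{-5/4}\exp\big(-\tfrac12\varepsilon^{-3/4}\big)\;\longrightarrow\;0.$$

So $u_k\to1$, and $q\gg\omega_k\to\rho$. At the start, $q\gg\omega_0=\mu$.

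*Step 5: an actual run.* For each fixed small $\varepsilon$, apply Lemma 2. The resulting runs have constant evidence $\tau^\varepsilon$ and $k+1$ hidden states. Choose $\eta$ so small that

$$\mathrm{TV}(\pi_k,\ q\gg\omega_k)\le\varepsilon\qquad\text{and}\qquad\pi_0(y)\ge(1-\varepsilon)\,\mu(y)\ \text{ for all }y\in Y.$$

The first condition gives $\pi_k\to\rho$. The second gives both $\pi_0\to\mu$ and $\mathrm{TV}(\tau^\varepsilon,\pi_0)\le\varepsilon$. ∎
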